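\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\br}{\mathbf r}
\newcommand{\be}{\mathbf e}
\newcommand{\asym}{\stackrel{\mathrm{asym}}{\sim}}
\newcommand{\dlaw}{\stackrel{\mathcal L}{\longrightarrow}}

\begin{document}

\title{Statistical testing for conditional copulas\\ with unknown margins}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalized likelihood ratio test for the calibration function of a conditional copula has a chi-square null distribution, free of nuisance parameters, when the conditional margins are known. In applications they are unknown. We show that the same limit, with the same constants, holds for unknown margins if the likelihood is formed from the ranks within small blocks of neighbouring observations. The margins are never estimated and need not have densities. H\"older continuity of any order above $1/4$ in the covariate suffices for all bandwidths $h\to0$ with $nh^{3/2}\to\infty$. Any smooth parametric null is allowed, without undersmoothing and without concavity of the log-likelihood. The bandwidth condition cannot be weakened in general, but a bootstrap remains valid beyond it. We also derive the local power and a bound for all tests that are valid with unknown margins. For suitable kernels the proposed test attains this bound as the block size increases.
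\end{abstract}

\section{Introduction}

Conditional copulas \citep{Patton} separate the effect of a covariate on the dependence between two responses from its effect on each response. Let $Y_1$ and $Y_2$ have continuous conditional distribution functions $F_1(\cdot\mid x)$ and $F_2(\cdot\mid x)$ given $X=x$, and put $U_j=F_j(Y_j\mid X)$. In the model of \cite{ACY11},
\begin{equation}\label{eq:model}
(U_1,U_2)\mid X=x\ \sim\ c_{\eta(x)},
\end{equation}
where $\{c_t:t\in\mathbb R\}$ is a known family of copula densities, indexed on the scale of a link function, and $\eta$ is the unknown calibration function.

To test a parametric form for $\eta$, \cite{ACY13} adapted the generalized likelihood ratio test (GLRT) of \cite{FZZ}. Their main theorem establishes the Wilks phenomenon: if the bandwidth satisfies $h\to0$ and $nh^{3/2}\to\infty$, the scaled statistic is asymptotically chi-square, with degrees of freedom that involve no unknown quantity. The theorem assumes that $(U_1,U_2)$ is observed, so the margins must be known. It also assumes that $\log c_t$ is concave in $t$ and, for a nonlinear null and a local linear fit, that $nh^{9/2}\to0$.

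Known margins are the most serious of these restrictions. Even without covariates, estimating the margins changes the variance of the copula score \citep{GGR}, and this breaks the information identity behind chi-square limits for likelihood ratios. Later work has mostly turned to other statistics. \cite{GOPV} construct score tests with unspecified margins, \cite{GOV} give an omnibus test based on kernel estimates of the margins, and \cite{DF17} study resampling tests of constancy. \cite{GAJ} insert estimated margins in the GLRT and calibrate it by a bootstrap. They give no limit theorem, and the test is liberal in their simulations. We know of no Wilks theorem for this problem with unknown margins, and of no exact bound on the attainable power.

This paper supplies both. Theorem~\ref{thm:1} gives a GLRT that uses no estimate of the margins and has the same limiting null distribution as the test of \cite{ACY13}. It also removes the concavity and undersmoothing conditions, whether or not the margins are known, and gives the limit under local alternatives. Theorem~\ref{thm:2} shows that $nh^{3/2}\to\infty$ is necessary in general, and justifies a bootstrap down to $h=n^{-1+\epsilon}$. Theorem~\ref{thm:3} bounds the maximin power of all tests that are valid with unknown margins, and shows that the proposed test attains the bound for suitable kernels.

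The construction combines known ideas. Rank likelihoods for copulas were studied by \cite{Hoff} and \cite{HNW}, and pattern probabilities are used for testing by \cite{BG}. \cite{DF19} estimate conditional Kendall's tau from a likelihood for the concordance of pairs with nearby covariates. Comparing neighbours to remove a rough nuisance function is familiar from variance estimation, where the exponent $1/4$ also occurs \citep{WBCL}. Removing the smoothing bias by starting from the null fit follows \cite{FZ}.

Section~\ref{s:2} describes the test and states the theorems. Section~\ref{s:3} checks the conditions for three copula families, and Section~\ref{s:4} discusses limitations. The conditions and proofs are in the Appendix.

\section{Generalized likelihood ratio test with unknown margins}\label{s:2}

We observe a random sample $(Y_{1i},Y_{2i},X_i)$, $i=1,\dots,n$, from model \eqref{eq:model}, with the covariate rescaled to $[0,1]$ and having density $f$. For a smooth parametric family $\mathfrak f=\{\eta_a:a\in\Xi\}$, such as the constant or the linear functions, we test
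\[
\mathrm H_0:\eta\in\mathfrak f\qquad\text{versus}\qquad \mathrm H_1:\eta\notin\mathfrak f .
\]

\subsection{Proposed GLRT based on block ranks}

Fix an integer $m\ge2$. Sort the sample by the covariate and cut it into $N=\lfloor n/m\rfloor$ consecutive blocks of size $m$, discarding any remainder. Let $x_b$ be the mean covariate value in block $b$. Let $Z_b$ be the \emph{pattern} of the block: the permutation of $\{1,\dots,m\}$ that sends the within-block rank of $Y_{1i}$ to that of $Y_{2i}$. The pattern of $m$ independent draws from $c_t$ equals $z$ with probability
\[
\pi_t(z)=m!\int_{u_1<\dots<u_m}\int_{v_1<\dots<v_m}\prod_{i=1}^m c_t(u_i,v_{z(i)})\,dv\,du .
\]
For $m=2$ the two probabilities are $\{1\pm\tau(t)\}/2$, where $\tau(t)$ is Kendall's tau. We use $\pi_{\eta(x_b)}$ as a working model for $Z_b$. It is not exact, mainly because the margins vary within a block.

To treat known margins at the same time, we let $m=1$ denote the case $N=n$, $x_b=X_b$, $Z_b=(U_{1b},U_{2b})$ and $\pi_t=c_t$. For every $m$, write
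\[
\ell(t,z)=\log\pi_t(z),\qquad \ell_j=\partial^j\ell/\partial t^j,\qquad I(t)=\E_t\,\ell_1^2(t,Z),\qquad \sigma_m^2(t)=I(t)/m .
\]
Thus $\sigma_m^2$ is the information per original observation.

Let $\tilde a$ maximize $\sum_b\ell\{\eta_a(x_b),Z_b\}$ over $\Xi$, and put $\tilde\eta=\eta_{\tilde a}$. Under the alternative we add a local polynomial of degree $p\ge0$ to $\tilde\eta$. With $\br(v)=(1,v,\dots,v^p)^T$, $\be=\br(0)$ and a kernel $K$, let $\hat\beta(x)$ maximize
\begin{equation}\label{eq:local}
\sum_{b=1}^N\ell\Big\{\tilde\eta(x_b)+\beta^T\br\Big(\frac{x_b-x}h\Big),Z_b\Big\}K\Big(\frac{x_b-x}h\Big)
\end{equation}
over $|\beta|\le r_0$, where $r_0>0$ is any fixed number. Put $\hat\eta_h(x)=\tilde\eta(x)+\be^T\hat\beta(x)$. The test rejects for large values of
\[
\lambda_n(h)=\sum_{b=1}^N\big[\ell\{\hat\eta_h(x_b),Z_b\}-\ell\{\tilde\eta(x_b),Z_b\}\big].
\]
If $m=1$ and $\mathfrak f$ consists of polynomials of degree at most $p$, then $\tilde\eta$ is absorbed in $\beta$. In that case $\lambda_n(h)$ is the statistic of \cite{ACY13}, with the maximizations restricted to compact sets.

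\subsection{Asymptotic distributions of the proposed statistic}

Let $K^*(v)=\be^T(\int\br\br^TK)^{-1}\br(v)K(v)$ be the equivalent kernel, which equals $K$ for $p\le1$. Put $K_h^*=h^{-1}K^*(\cdot/h)$, $\bar K=2K^*-K^**K^*$, and
\[
\mu_n=\frac1h\Big\{K^*(0)-\frac12\|K^*\|_2^2\Big\},\qquad \nu_n=\frac{\|\bar K\|_2^2}{2h},\qquad r_K=\frac{2\mu_n}{\nu_n}.
\]
These are the constants of \cite{ACY13}.

Fix $\eta_0=\eta_{a_0}\in\mathfrak f$, and let $\dot\eta_0$ be the gradient of $\eta_a$ at $a_0$. Put $\gamma_n=(nh^{1/2})^{-1/2}$. Let $\mathcal D_n(B)$ be the set of functions $\Delta$ on $[0,1]$ that are bounded by $B\gamma_n$ and have Lipschitz constant at most $B\gamma_n/h$. It contains departures of fixed shape as well as departures that oscillate at the scale of the bandwidth. Extending $\Delta$ by zero, define
\[
d_{n,m}(\Delta)=\frac n2\Big\{\min_u\|\Delta-u^T\dot\eta_0\|_{(m)}^2-\|\Delta-K_h^**\Delta\|_{(m)}^2\Big\},
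\qquad \|\phi\|_{(m)}^2=\int_0^1\phi^2\,\sigma_m^2(\eta_0)f .
\]

\begin{thm}\label{thm:1}
Fix $m\ge1$ and $B>0$. Assume conditions {\rm(C1)--(C4)} in the Appendix, $h\to0$ and $nh^{3/2}\to\infty$. If $m\ge2$, assume also {\rm(C5)}, that the unknown margins satisfy {\rm(C6)} with H\"older exponent $s$, and that
\begin{equation}\label{eq:s}
n^{1-4s}h^{1/2}\log^8n\to0 .
\end{equation}
Then, for $\eta=\eta_0+\Delta$,
\[
\nu_n^{-1/2}\{\lambda_n(h)-\mu_n-d_{n,m}(\Delta)\}\dlaw N(0,1),
\]
uniformly over $\Delta\in\mathcal D_n(B)$ and over the margins. In particular, under $\mathrm H_0$,
\[
r_K\lambda_n(h)\asym\chi^2_{r_K\mu_n},
\]
in the sense that the Kolmogorov distance between the two distributions tends to zero.
\end{thm}

The null limit depends on neither the margins, the copula family, the null parameter, the design density nor $m$. Condition \eqref{eq:s} is automatic for $s>1/4$, and admissible bandwidths exist for every $s>1/6$. Rough margins can be tolerated because their effect is of second order. Margins that differ by $\epsilon$ within a block change the ranks with probability of order $\epsilon$, but they change the distribution of the pattern only by $O(\epsilon^2\log^2\epsilon)$ (Lemma~\ref{lem:swap}).

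We next examine the bandwidth condition. For the bootstrap, keep the $x_b$ fixed, draw $Z_b^*$ independently from $\pi_{\tilde\eta(x_b)}$, and compute $\lambda_n^*(h)$ from these data. No margins have to be simulated.

\begin{thm}\label{thm:2}
Assume $\mathrm H_0$ and {\rm(C1)--(C4)}, and for $m\ge2$ also {\rm(C5)} and {\rm(C6)} with $s>1/4$. Let $h\to0$ and $nh\ge n^\epsilon$ for some $\epsilon>0$.
\begin{enumerate}
\item[\rm(a)] We have $\sup_y|P^*\{\lambda_n^*(h)\le y\}-P\{\lambda_n(h)\le y\mid X_1,\dots,X_n\}|\to0$ in probability, and the bootstrap test has asymptotically the nominal level.
\item[\rm(b)] Take a constant null, $p=0$ and the Epanechnikov kernel. Let $m=2$, or let $m=1$ and $c_t(u)=1+\tanh(t)\operatorname{sgn}(2u_1-1)\operatorname{sgn}(2u_2-1)$. Let $t,t'$ be interior null values with $|\tau(t)|\ne|\tau(t')|$. If $nh^{3/2}$ is bounded, there is no centering $\mu_n'$, even one depending on the covariates, such that $\nu_n^{-1/2}\{\lambda_n(h)-\mu_n'\}\dlaw N(0,1)$ under both $t$ and $t'$.
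\end{enumerate}
\end{thm}

The effective dimension is of order $1/h$, so the threshold in (b) corresponds to dimension $n^{2/3}$, as in the parametric theory of \cite{Portnoy}.

\subsection{Asymptotic optimality}

For $A=(A_1,A_2)$ with $A_j\in C_c^\infty(0,1)$, put
\[
g_{t,A}(u)=\partial_t\log c_t(u)+\sum_{j=1}^2\{A_j'(u_j)+A_j(u_j)\,\partial_{u_j}\log c_t(u)\},\qquad
\sigma_*^2(t)=\inf_A\int g_{t,A}^2\,c_t .
\]
This is the semiparametric efficient information for a copula parameter with unknown margins \citep{KW}. Define $d_{n,*}$ as $d_{n,m}$, with $\sigma_*^2$ in place of $\sigma_m^2$. For $\kappa>0$, let $\mathcal H_n(\kappa,B)$ be the set of distributions whose margins satisfy (C6) and for which
\[
\eta=\eta_0+\Delta,\qquad\Delta\in\mathcal D_n(B),\qquad d_{n,*}(\Delta)\ge\kappa\,\nu_n^{1/2}.
\]
These are the alternatives whose squared distance from the null exceeds their squared smoothing bias by a prescribed amount.

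Let $\mathcal F\bar K$ be the Fourier transform of $\bar K$, and put $e_K=\|\mathcal F\bar K\|_2/\|(\mathcal F\bar K)_+\|_2$. Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. Write $\psi_{n,m}$ for the test that rejects when $\lambda_n(h)>\mu_n+z_\alpha\nu_n^{1/2}$.

\begin{thm}\label{thm:3}
Assume the conditions of Theorem~\ref{thm:1} for unknown margins, and $nh^{2s+1/2}\to\infty$.
\begin{enumerate}
\item[\rm(a)] Let $\psi_n$ be any tests, based on the full data, with $\limsup\E\psi_n\le\alpha$ when $\eta=\eta_0$ and the margins are uniform. Then
\[
\lim_{B\to\infty}\ \limsup_{n\to\infty}\ \inf_{\mathcal H_n(\kappa,B)}\E\psi_n\le\Phi(e_K\kappa-z_\alpha).
\]
\item[\rm(b)] For every $B$,
\[
\liminf_{m\to\infty}\ \liminf_{n\to\infty}\ \inf_{\mathcal H_n(\kappa,B)}\E\psi_{n,m}\ge\Phi(\kappa-z_\alpha).
\]
\end{enumerate}
\end{thm}

Since $\mathcal F\bar K=\mathcal FK^*(2-\mathcal FK^*)$, we have $e_K=1$ whenever $p\le1$ and $\mathcal FK\ge0$. This holds for the triangular kernel $(1-|v|)_+$. The two bounds then coincide, and the proposed test is asymptotically maximin in the limit of large blocks. \cite{HL} showed that other tests can beat the GLRT against departures of fixed shape. When $e_K=1$, no such gain holds uniformly over the sets $\mathcal H_n(\kappa,B)$.

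The additional bandwidth condition is automatic for $s\le1/2$, and it holds for all $s\le1$ when $h\asymp n^{-1/5}$. At that bandwidth the least favourable margins in the proof have first and second derivatives in $x$ that tend to zero. Assuming twice differentiable margins would therefore not improve the bound.

\section{Examples}\label{s:3}

We verify (C4) and (C5) for three families, with $y_j$ and $D$ as in the Appendix.

\emph{Frank, $\theta=t$.} With $c_0=1$, the density is positive and smooth on $\mathbb R\times[0,1]^2$, so all the required derivatives are bounded. Also $\tau(t)=2\int_0^1v\,\mathsf L(tv/2)\,dv$, where $\mathsf L(x)=\coth x-1/x$ has a positive derivative.

\emph{Clayton, $\theta=e^t$.} Put $a_j=-\log u_j=\log(1+e^{-y_j})$ and $W=e^{\theta a_1}+e^{\theta a_2}-1\ge\max_je^{\theta a_j}$. Then
\[
\log c_t=\log(1+\theta)+(1+\theta)(a_1+a_2)-(2+1/\theta)\log W .
\]
The derivatives of $W$ of order $k$ are $O(D^kW)$, $\log W=O(D)$, and $\partial\log c_t/\partial y_j$ is bounded. Finally, $\tau=\theta/(\theta+2)$.

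\emph{Gaussian, $\rho=\tanh t$.} Here $\log c_t$ is quadratic in $v_j=\Phi^{-1}(u_j)$, with coefficients smooth in $t$. We have $v_j^2=O(D)$, and by Mills' inequality $v_j$ has bounded first and second derivatives in $y_j$. Given $v_1$, the derivative $\partial\log c_t/\partial v_1=\rho(v_2-\rho v_1)/(1-\rho^2)$ has second moment $\rho^2/(1-\rho^2)$. Finally, $\tau=(2/\pi)\arcsin\rho$.

At $u=(1/2,1/2)$ the Frank and Gaussian densities equal $(\theta/4)\coth(\theta/4)$ and $(1-\rho^2)^{-1/2}$. Both have a strict minimum at independence, so neither family satisfies the concavity condition of \cite{ACY13}. For these families Theorem~\ref{thm:1} goes beyond the earlier theorem even when the margins are known.

Small blocks lose information. For the Frank family at $t=0$ the copula score is $(1-2u_1)(1-2u_2)/2$. The pattern score is therefore $\frac12\sum_i\{1-2i/(m+1)\}\{1-2z(i)/(m+1)\}$, which gives $\sigma_m^2/\sigma_1^2=m(m-1)/(m+1)^2$. This ratio is $0.22$, $0.56$ and $0.74$ for $m=2$, $5$ and $10$, and it tends to one.

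\section{Conclusion}\label{s:4}

The Wilks phenomenon for the calibration function does not require known margins. A likelihood based on block ranks keeps the chi-square limit, and for suitable kernels its maximin power approaches the best possible as the blocks grow.

Our conditions ask for more derivatives of the copula density than those of \cite{ACY13}, and for a compactly supported kernel, so the two sets of conditions are not nested. We do not claim that \eqref{eq:s} is necessary. The results are asymptotic, and they concern a scalar covariate, a nonrandom bandwidth and a correctly specified copula family. The choice of $m$ in finite samples, and the numerical evaluation of $\pi_t$ for large $m$, remain to be studied.

\begin{thebibliography}{99}\small
\bibitem[Acar et~al.(2011)]{ACY11} Acar, E. F., Craiu, R. V. and Yao, F. (2011). Dependence calibration in conditional copulas: a nonparametric approach. \emph{Biometrics} 67, 445--453.
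\bibitem[Acar et~al.(2013)]{ACY13} Acar, E. F., Craiu, R. V. and Yao, F. (2013). Statistical testing of covariate effects in conditional copula models. \emph{Electron. J. Statist.} 7, 2822--2850. We refer to the version arXiv:1204.6644.
\bibitem[Baringhaus and Gr\"ubel(2026)]{BG} Baringhaus, L. and Gr\"ubel, R. (2026). Pattern-based tests for two-dimensional copulas. arXiv:2605.13710.
\bibitem[Berk(1973)]{Berk} Berk, K. N. (1973). A central limit theorem for $m$-dependent random variables with unbounded $m$. \emph{Ann. Probab.} 1, 352--354.
\bibitem[Derumigny and Fermanian(2017)]{DF17} Derumigny, A. and Fermanian, J.-D. (2017). About tests of the ``simplifying'' assumption for conditional copulas. \emph{Depend. Model.} 5, 154--197.
\bibitem[Derumigny and Fermanian(2019)]{DF19} Derumigny, A. and Fermanian, J.-D. (2019). A classification point-of-view about conditional Kendall's tau. \emph{Comput. Statist. Data Anal.} 135, 70--94.
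\bibitem[Fan et~al.(2001)]{FZZ} Fan, J., Zhang, C. and Zhang, J. (2001). Generalized likelihood ratio statistics and Wilks phenomenon. \emph{Ann. Statist.} 29, 153--193.
\bibitem[Fan and Zhang(2004)]{FZ} Fan, J. and Zhang, W. (2004). Generalised likelihood ratio tests for spectral density. \emph{Biometrika} 91, 195--209.
\bibitem[Geerdens et~al.(2016)]{GAJ} Geerdens, C., Acar, E. F. and Janssen, P. (2016). Conditional copula models for right-censored clustered event time data. arXiv:1606.01385.
\bibitem[Genest et~al.(1995)]{GGR} Genest, C., Ghoudi, K. and Rivest, L.-P. (1995). A semiparametric estimation procedure of dependence parameters in multivariate families of distributions. \emph{Biometrika} 82, 543--552.
\bibitem[Gijbels et~al.(2017)]{GOPV} Gijbels, I., Omelka, M., Pe\v{s}ta, M. and Veraverbeke, N. (2017). Score tests for covariate effects in conditional copulas. \emph{J. Multivariate Anal.} 159, 111--133.
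\bibitem[Gijbels et~al.(2021)]{GOV} Gijbels, I., Omelka, M. and Veraverbeke, N. (2021). Omnibus test for covariate effects in conditional copula models. \emph{J. Multivariate Anal.} 186, 104804.
\bibitem[Hoff(2007)]{Hoff} Hoff, P. D. (2007). Extending the rank likelihood for semiparametric copula estimation. \emph{Ann. Appl. Statist.} 1, 265--283.
\bibitem[Hoff et~al.(2014)]{HNW} Hoff, P. D., Niu, X. and Wellner, J. A. (2014). Information bounds for Gaussian copulas. \emph{Bernoulli} 20, 604--622.
\bibitem[Hong and Lee(2013)]{HL} Hong, Y. and Lee, Y.-J. (2013). A loss function approach to model specification testing and its relative efficiency. \emph{Ann. Statist.} 41, 1166--1203.
\bibitem[Ingster(1993)]{Ingster} Ingster, Yu. I. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives I--III. \emph{Math. Methods Statist.} 2.
\bibitem[Klaassen and Wellner(1997)]{KW} Klaassen, C. A. J. and Wellner, J. A. (1997). Efficient estimation in the bivariate normal copula model: normal margins are least favourable. \emph{Bernoulli} 3, 55--77.
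\bibitem[Patton(2006)]{Patton} Patton, A. J. (2006). Modelling asymmetric exchange rate dependence. \emph{Internat. Econom. Rev.} 47, 527--556.
\bibitem[Portnoy(1988)]{Portnoy} Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. \emph{Ann. Statist.} 16, 356--366.
\bibitem[Wang et~al.(2008)]{WBCL} Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. \emph{Ann. Statist.} 36, 646--664.
\end{thebibliography}

\appendix
\numberwithin{equation}{section}
\section{Regularity Conditions and Technical Proofs}

Put $y_j=\log\{u_j/(1-u_j)\}$ and $D=1+|y_1|+|y_2|$. The bounds in (C4) and (C5) are required for $t$ in each compact interval, with a constant that may depend on the interval.

\begin{itemize}
\item[(C1)] The density $f$ is positive and Lipschitz on its support $[0,1]$.
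\item[(C2)] $K$ is a symmetric Lipschitz probability density on $\mathbb R$, supported in $[-1,1]$ and maximal at $0$.
\item[(C3)] $\Xi$ is a compact convex subset of a Euclidean space, with $a_0$ in its interior. The function $\eta_a(x)$ and its first two derivatives in $a$ are Lipschitz in $(a,x)$, and $\int_0^1(\eta_a-\eta_0)^2\ge|a-a_0|^2/C$.
\item[(C4)] $c_t$ is positive on $(0,1)^2$ and five times continuously differentiable in $t$, with $|\partial_t^k\log c_t|\le CD^k$ for $1\le k\le5$. The derivative $\tau'(t)$ does not vanish.
\item[(C5)] $\log c_t$ is twice continuously differentiable in $(t,y_1,y_2)$, and its partial derivatives of order $k=1,2$ are bounded by $CD^k$. Moreover, $\E_t\{(\partial\log c_t/\partial y_j)^2\mid U_j\}\le C$ for $j=1,2$.
\item[(C6)] For fixed $s\in(0,1]$ and $L>0$, each $F_j(\cdot\mid x)$ is continuous and $\sup_y|F_j(y\mid x)-F_j(y\mid x')|\le L|x-x'|^s$.
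\end{itemize}

Throughout, $h\to0$, $nh\ge n^\epsilon$ for some $\epsilon>0$, and $M=Nh$. Constants $C$ may depend on $m$. The compact interval $T$ is large enough to contain every argument $t$ that occurs. All maximizers are chosen measurably.

Let $F$, $F_n$ and $\tilde F_n$ be the distribution of $X$, the empirical distribution of the $X_i$, and that of the $x_b$. The last two distribution functions differ by $O(1/n)$. By Bernstein's inequality and a union bound over a grid, there is a sequence $\epsilon_n\to0$ such that, with probability tending to one,
\begin{equation}\label{eq:design}
\sup_{|J|\le h}|\tilde F_n(J)-F(J)|\le\epsilon_nh,\qquad \max_i\{X_{(i+1)}-X_{(i)}\}\le C\frac{\log n}n ,
\end{equation}
where $J$ ranges over intervals. Except in Lemma~\ref{lem:design}, we condition on an arbitrary sequence of designs satisfying \eqref{eq:design}. For functions $\phi$ bounded by $C$ with Lipschitz constant $C/h$, integration by parts gives $\int_J\phi\,d(\tilde F_n-F)=o(|J|+h)$, uniformly over all intervals $J$. This justifies each replacement of a sum by an integral below.

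Let $P_b$ be the law $\pi_{\eta_0(x_b)}$ and $P=\bigotimes_bP_b$. Define
\begin{gather*}
\xi_b=\ell_1\{\eta_0(x_b),Z_b\},\quad I_b=I\{\eta_0(x_b)\},\quad K_{kb}=K\Big(\frac{x_b-x_k}h\Big),\quad \br_{kb}=\br\Big(\frac{x_b-x_k}h\Big),\\
S_k=\frac1M\sum_bK_{kb}I_b\br_{kb}\br_{kb}^T,\qquad w_{kb}=\frac1M\be^TS_k^{-1}\br_{kb}K_{kb},\qquad \alpha_k=\sum_bw_{kb}\xi_b .
\end{gather*}
Every kernel window has at least one half inside $[0,1]$. By \eqref{eq:design} and Lemma~\ref{lem:model}(ii), the eigenvalues of $S_k$ are therefore bounded away from zero, and $|w_{kb}|\le C/M$. Uniformly for $x_k\in[h,1-h]$,
\begin{equation}\label{eq:w}
Mw_{kb}=\frac{K^*\{(x_b-x_k)/h\}}{f(x_k)I_k}+o(1).
\end{equation}
Let $\hat\eta^0$ be defined as $\hat\eta_h$, with $\eta_0$ in place of $\tilde\eta$. Put
\[
\Lambda=\sum_k\big[\ell\{\hat\eta^0(x_k),Z_k\}-\ell\{\eta_0(x_k),Z_k\}\big],\qquad
\mathcal Q=\sum_k\Big(\xi_k\alpha_k-\frac12I_k\alpha_k^2\Big),
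\]
and let $\mu_n^\dagger=\E_P\Lambda$ and $\mu_n^\circ=\E_P\mathcal Q$.

Cut $[0,1]$ into $\lfloor1/h\rfloor$ equal cells. Let $\Lambda_j$ and $\mathcal Q_j$ be the parts of these sums with $x_k$ in cell $j$, and put $R_j=\Lambda_j-\mathcal Q_j$. Call a random variable \emph{local} if it depends only on the $Z_b$ in three consecutive cells. Thus $R_j$ and $\mathcal Q_j$ are local, and they form 2-dependent sequences.

We write $O_*(a_n)$ for variables whose $L^q(P)$ norms are $O(a_n)$ for every finite $q$, uniformly in all indices. A \emph{form of degree $d$} is a sum $\sum a_{b_1\cdots b_d}\zeta_{1b_1}\cdots\zeta_{db_d}$ in which the indices range over $O(M)$ values, the coefficients are bounded and nonrandom, and each $\zeta_{ib}=O_*(1)$ is a centered function of $Z_b$. In an even moment of a form, a term vanishes unless every index occurs at least twice. Counting the remaining terms gives
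\begin{equation}\label{eq:count}
\text{a form of degree $d$ is }O_*(M^{d/2}),\quad\text{and a form of degree $3$ has mean }O(M).
\end{equation}

The theorems rest on six lemmas, which are proved at the end of this appendix.

\begin{lem}\label{lem:model}
Under {\rm(C4)}, the following hold uniformly for $t,t'\in T$ and small $\delta$.
\begin{enumerate}
\item[\rm(i)] $G(Z)=\max_{1\le j\le5}\sup_{T}|\ell_j(\cdot,Z)|$ has bounded moments of all orders under $\pi_t$.
\item[\rm(ii)] $\E_t\ell_1=0$ and $\E_t\ell_2=-I(t)$. The function $I$ is positive and Lipschitz, and $\E_t\{\ell(t',Z)-\ell(t,Z)\}\le-(t-t')^2/C$.
\item[\rm(iii)] $\pi_{t+\delta}/\pi_t=1+\delta\ell_1(t,\cdot)+O(\delta^2)$ in $L^2(\pi_t)$.
\item[\rm(iv)] Fix $A$, and let $c_{t,A,\delta}$ be the density with copula $c_{t+\delta}$ and marginal distribution functions $u+\delta A_j(u)$. Under {\rm(C5)}, $|g_{t,A}|\le CD$ and $c_{t,A,\delta}/c_t=1+\delta g_{t,A}+O(\delta^2)$ in $L^2(c_t)$.
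\end{enumerate}
\end{lem}

\begin{lem}\label{lem:swap}
Assume {\rm(C5)}. Consider $m\ge2$ independent pairs with copula $c_t$, $t\in T$, and continuous margins $F_{1i},F_{2i}$. If $\|F_{ji}-F_{jk}\|_\infty\le\epsilon\le1/4$ for all $j,i,k$, their pattern $Z$ satisfies
\[
\max_z|\Pr(Z=z)-\pi_t(z)|\le C\epsilon^2\log^2\epsilon .
\]
\end{lem}

\begin{lem}\label{lem:exp}
Under {\rm(C1)--(C4)}, $R_j=O_*(M^{-1/2})$ and $\E_PR_j=O(M^{-1})$. Hence $\mu_n^\dagger=\mu_n^\circ+O(n^{-1}h^{-2})$.
\end{lem}

\begin{lem}\label{lem:clt}
Assume {\rm(C1)--(C4)}. Let the $Z_b$ have joint law $Q=\bigotimes_bQ_b$. Suppose that, uniformly in $b$,
\[
\|dQ_b/dP_b-1\|_{L^2(P_b)}\le C\gamma,\qquad \E_Q\xi_b=I_b\Delta(x_b)+o(\gamma_n),
\]
where $\gamma=O(\gamma_n)$, $\gamma=o(h^{1/2})$ and $\Delta\in\mathcal D_n(B)$. Then, under $Q$, $\tilde a-a_0=O_p(\gamma+n^{-1/2})$ and
\[
\nu_n^{-1/2}\{\lambda_n(h)-\mu_n^\dagger-d_{n,m}(\Delta)\}\dlaw N(0,1).
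\]
\end{lem}

\begin{lem}\label{lem:design}
Under {\rm(C1)--(C4)}, with the design random, $\mu_n^\circ=\mu_n+O_p(1+n^{-1}h^{-2})$.
\end{lem}

\begin{lem}\label{lem:info}
Under {\rm(C4)} and {\rm(C5)}, $\sigma_*^2$ is positive and continuous, $\sigma_m^2\le\sigma_*^2$ for $m\ge2$, and $\sigma_m^2\to\sigma_*^2$ pointwise.
\end{lem}

The last lemma is only a tool here. For Gaussian copulas, the agreement between rank information and efficient information is due to \cite{HNW}.

\bigskip
\noindent{\bf Proof of Theorem~\ref{thm:1}.}
Take any sequence of functions $\Delta$ and of margins; this yields the uniformity. Given the design, the $Z_b$ are independent, with laws $Q_b$, say. If $m=1$, then $Q_b=\pi_{\eta(x_b)}$.

Let $m\ge2$. By \eqref{eq:design}, $\eta$ varies within a block by $O\{(1+\gamma_n/h)n^{-1}\log n\}$. By Lemma~\ref{lem:model}(iii), applied to $c_t$, replacing each $\eta(X_i)$ by $\eta(x_b)$ changes the law of the block by at most this order in total variation. Lemma~\ref{lem:swap} with $\epsilon=L(Cn^{-1}\log n)^s$ then gives
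\begin{equation}\label{eq:Qb}
Q_b(z)=\pi_{\eta(x_b)}(z)+O\{n^{-2s}\log^4n+(1+\gamma_n/h)n^{-1}\log n\}.
\end{equation}
The term $\gamma_n/h$ is absent when $\Delta=0$. By \eqref{eq:s} the error is $o(\gamma_n)$, and the finitely many probabilities $\pi_t(z)$ are bounded away from zero on $T$.

In both cases Lemma~\ref{lem:model}(iii) shows that Lemma~\ref{lem:clt} applies with $\gamma=\gamma_n$, because $\gamma_n^2/h=(nh^{3/2})^{-1}\to0$. By Lemmas~\ref{lem:exp} and \ref{lem:design},
\[
\mu_n^\dagger-\mu_n=O_p(1+n^{-1}h^{-2})=o_p(h^{-1/2}).
\]
This proves the normal limit.

Since $K\le K(0)$, we have $\|K^*\|_2^2\le K^*(0)$, so $r_K$ is a positive constant. Also $r_K^2\nu_n=2r_K\mu_n\to\infty$. The chi-square statement now follows from the normal approximation to the chi-square distribution. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem~\ref{thm:2}.}
(a) Note that $n^{-1/2}$ is both $o(\gamma_n)$ and $o(h^{1/2})$. Under $\mathrm H_0$ with $s>1/4$, the error in \eqref{eq:Qb} is $o(n^{-1/2})$. Lemma~\ref{lem:clt} therefore applies with $\gamma=n^{-1/2}$ and $\Delta=0$. It gives $\tilde a-a_0=O_p(n^{-1/2})$ and, conditionally on the design,
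\begin{equation}\label{eq:dagger}
\nu_n^{-1/2}\{\lambda_n(h)-\mu_n^\dagger\}\dlaw N(0,1).
\end{equation}
By Lemma~\ref{lem:model}(iii), Lemma~\ref{lem:clt} applies in the same way to $Q_b=\pi_{\eta_{a_n}(x_b)}$ for every nonrandom $a_n=a_0+O(n^{-1/2})$, with the same $\mu_n^\dagger$. Hence \eqref{eq:dagger} holds in probability for the bootstrap distribution. Both assertions follow because $\Phi$ is continuous and strictly increasing.

(b) In both cases the likelihood is that of a Bernoulli variable. Its success probability is $(1+\tau)/2$ for $m=2$ and $(1+\tanh t)/2=(1+2\tau)/2$ for $m=1$. Let $\varepsilon_b$ be this variable, standardized under $P$, and put $\varkappa=(\E\varepsilon_b^3)^2$. Then $\E\varepsilon_b^4=1+\varkappa$, and $\varkappa$ is strictly increasing in $|\tau|$.

Fix $k$, and put $v_b=K_{kb}/\sum_lK_{kl}$, $s_j=\sum_bv_b^j$ and $V=\varepsilon_k\sum_bv_b\varepsilon_b$. By Hoeffding's inequality, outside an event of probability $O(e^{-M/C})$ we have $|V|\le1/2$ and the fitted success probability is the weighted mean of the Bernoulli variables. The $k$th term of $\Lambda$, which is always bounded, then equals $\log(1+V)$. Direct calculation gives
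\begin{gather*}
\E V=v_k,\qquad \E V^2=s_2+\varkappa v_k^2,\qquad \E V^3=3(1+\varkappa)v_ks_2+\varkappa s_3+O(M^{-3}),\\
\E V^4=3(1+\varkappa)s_2^2+O(M^{-3}),\qquad \E|V|^5=O(M^{-5/2}).
\end{gather*}
The mean of the $k$th term is thus a function of the design alone, plus
\[
\varkappa\Big(-\frac12v_k^2+v_ks_2+\frac13s_3-\frac34s_2^2\Big)+O(M^{-5/2}).
\]
For the Epanechnikov kernel, $K(0)=3/4$, $\int K^2=3/5$ and $\int K^3=27/70$. The bracket is therefore $\{153/5600+o(1)\}\{Mf(x_k)\}^{-2}$ for $x_k\in[h,1-h]$, and it is $O(M^{-2})$ elsewhere. Summing over $k$,
\begin{equation}\label{eq:gap}
\mu_n^\dagger(t)-\mu_n^\dagger(t')=\Big[\frac{153}{5600}\{\varkappa(t)-\varkappa(t')\}\int_0^1\frac{dx}{f(x)}+o(1)\Big]\frac1{Nh^2}.
\end{equation}

Suppose that a common centering $\mu_n'$ exists. Taking characteristic functions in \eqref{eq:dagger} shows that $\nu_n^{-1/2}(\mu_n^\dagger-\mu_n')\to0$ in probability for both $t$ and $t'$. The design has the same law in the two cases, so \eqref{eq:gap} must be $o(h^{-1/2})$. This is false when $nh^{3/2}$ is bounded. \hfill$\Box$

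\bigskip
\noindent{\bf Proof of Theorem~\ref{thm:3}.}
(b) By Lemma~\ref{lem:info}, $\sigma_m^2(\eta_0)\to\sigma_*^2(\eta_0)$ in $L^1[0,1]$. The matrices $\int\dot\eta_0\dot\eta_0^T\sigma_m^2(\eta_0)f$ thus converge to a limit, which is positive definite by (C3). The minimizers $u$ in $d_{n,m}$ and $d_{n,*}$ are consequently $O(\gamma_n)$, uniformly in $m\ge2$. Hence, with $C$ independent of $m$ and $n$,
\[
\sup_{\mathcal D_n(B)}\nu_n^{-1/2}|d_{n,m}-d_{n,*}|\le C\int_0^1|\sigma_m^2(\eta_0)-\sigma_*^2(\eta_0)| .
\]
The claim now follows from Theorem~\ref{thm:1}.

(a) We use the mixture method of \cite{Ingster}, with a prior that moves the calibration function and the margins together. Fix $\epsilon>0$.

\emph{Step 1: a random wave.} Let $\omega$ have density proportional to $(\mathcal F\bar K)_+1_{[-\Omega,\Omega]}$, and let $\vartheta$ be independent and uniform on $[0,2\pi]$. Let $\chi$ be a smooth function with values in $[0,1]$ that equals $1$ on $[2,H-2]$ and vanishes off $[1,H-1]$. The function $\varphi(v)=\sqrt2\chi(v)\cos(\omega v+\vartheta)$ has mean zero and covariance $\Sigma(v,v')=\chi(v)\chi(v')\varrho(v-v')$, where $\varrho(v)=\E\cos\omega v$. As $H\to\infty$,
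\[
\Gamma_1:=\frac1H\iint\bar K(v-v')\Sigma(v,v')\,dv\,dv'\to\int\bar K\varrho,\qquad
\Gamma_2:=\frac1H\iint\Sigma^2\to\int\varrho^2 .
\]
By Plancherel's identity we can fix $\Omega$ and then $H$ so that $\Gamma_1>0$ and $\|\bar K\|_2\Gamma_2^{1/2}/\Gamma_1\le(1+\epsilon)e_K$. Define $\rho>0$ by $\rho^2\Gamma_1=\sqrt2(1+\epsilon)\kappa\|\bar K\|_2$.

\emph{Step 2: the prior.} Take $\lfloor1/(Hh)\rfloor$ consecutive intervals $J_j=[l_j,l_j+Hh)$ in $[0,1]$, and put $t_j=\eta_0(l_j)$. By continuity and compactness, we can choose $A^j$ from a fixed finite set so that $\int g_{t_j,A^j}^2c_{t_j}\le(1+\epsilon)\sigma_*^2(t_j)$. With independent copies $\varphi_j$ of $\varphi$, set for $x\in J_j$
\[
\Delta(x)=\frac{\rho\gamma_n\,\varphi_j\{(x-l_j)/h\}}{\{\sigma_*^2(t_j)f(l_j)\}^{1/2}},\qquad
F_i(y\mid x)=y+\Delta(x)A_i^j(y)\quad(0\le y\le1,\ i=1,2).
\]
Outside these intervals, let $\Delta=0$ and let the margins be uniform. Then $\Delta\in\mathcal D_n(B)$ for some fixed $B$. The margins are H\"older of order $s$ with constant $O(\gamma_nh^{-s})=o(1)$, so (C6) holds for large $n$.

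The convolution $K^**\varphi_j$ is supported in $[0,H]$. Hence $J_j$ contributes
\[
\frac12\rho^2h^{1/2}\Big\{\iint\bar K(v-v')\varphi_j(v)\varphi_j(v')\,dv\,dv'+o(1)\Big\}
\]
to $\frac n2\{\|\Delta\|_{(*)}^2-\|\Delta-K_h^**\Delta\|_{(*)}^2\}$. By independence, $\int\Delta\dot\eta_0\sigma_*^2(\eta_0)f=O_p(h^{1/2}\gamma_n)$, so the minimization over $u$ has a negligible effect. The law of large numbers gives $\nu_n^{-1/2}d_{n,*}(\Delta)\to(1+\epsilon)\kappa$ in probability. Thus $\mathcal H_n(\kappa,B)$ has prior probability tending to one.

\emph{Step 3: the likelihood ratio.} Work under the null with uniform margins, given the design. The likelihood ratio of the mixture is $\prod_jL_j$, with independent factors $L_j=\E_\varphi\prod_{X_i\in J_j}(1+\varepsilon_i)$. By Lemma~\ref{lem:model}(iv), the $\varepsilon_i$ are centered and, uniformly in $\varphi_j$,
\[
\varepsilon_i=\Delta(X_i)g_i+O(\gamma_n^2)\ \text{ in }L^2,\qquad g_i=g_{\eta_0(X_i),A^j}(Y_{1i},Y_{2i}).
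\]
Put $T_j=\sum_{i<k}\E_\varphi\{\Delta(X_i)\Delta(X_k)\}g_ig_k$, with the sum over the $O(nh)$ observations in $J_j$.

Expand the product in $L_j$ over subsets of indices. Terms belonging to distinct subsets are orthogonal. Singletons have norm $O(\gamma_n^2)$, because $\E_\varphi\Delta=0$. Pairs differ from the terms of $T_j$ by $O(\gamma_n^3)$. Subsets of size $d\ge3$ have norm at most $(C\gamma_n)^d$. Since $nh\gamma_n^2=h^{1/2}$, the centered variable $L_j-1-T_j$ satisfies
\[
\E(L_j-1-T_j)^2=O(n^{-1}+h\gamma_n^2+h^{3/2})=o(h).
\]
By \eqref{eq:count} with $M=nh$, $\E T_j^4=O(h^2)$. Replacing sums by integrals,
\[
\sum_j\E T_j^2=\frac12\rho^4\Gamma_2\,Hh\sum_j\Big\{\frac{\int g_{t_j,A^j}^2c_{t_j}}{\sigma_*^2(t_j)}\Big\}^2+o(1).
\]
The leading term is nonrandom, and each of its subsequential limits $\varsigma^2$ satisfies $0<\varsigma\le(1+\epsilon)^3e_K\kappa$.

Along such a subsequence, Lyapunov's theorem and Chebyshev's inequality give $\sum_j(L_j-1)\dlaw N(0,\varsigma^2)$, together with $\sum_j(L_j-1)^2\to\varsigma^2$ and $\max_j|L_j-1|\to0$ in probability. Therefore $\sum_j\log L_j\dlaw N(-\varsigma^2/2,\varsigma^2)$, both conditionally and unconditionally. The mixture is then contiguous to the null. By the Neyman--Pearson lemma, the limiting power of $\psi_n$ against it is at most $\Phi(\varsigma-z_\alpha)$. By Step 2 this also bounds the limiting infimum over $\mathcal H_n(\kappa,B)$. That infimum is nonincreasing in $B$, and $\epsilon$ is arbitrary. \hfill$\Box$

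\subsection*{Additional Technical Details}

\noindent{\bf Proof of Lemma~\ref{lem:model}.}
Under any copula, $y_1$ and $y_2$ are standard logistic, so $\E_te^{D/3}\le C$ by the Cauchy--Schwarz inequality. By (C4), $|\partial_\delta^kc_{t+\delta}|\le CD^ke^{C|\delta|D}c_t$ for $k\le5$. We may therefore differentiate five times under the integral sign. In particular, for $m\ge2$ each $\pi_t(z)$ is a positive $C^5$ function. This gives (i), (iii), the two identities in (ii), and the Lipschitz property of $I$.

Kendall's tau is the mean of a bounded function of $Z$ if $m\ge2$, and of two independent copies of $Z$ if $m=1$. Hence
\[
|t-t'|\le C|\tau(t)-\tau(t')|\le C'\|\pi_t-\pi_{t'}\|_1 .
\]
Pinsker's inequality gives the last bound in (ii), and letting $t'\to t$ gives $I(t)>0$.

For (iv), note that $c_{t,A,\delta}(u)=c_{t+\delta}\{u_1+\delta A_1(u_1),u_2+\delta A_2(u_2)\}\prod_j\{1+\delta A_j'(u_j)\}$. The $A_j$ have compact support, so (C5) gives $|\partial_\delta^k\log c_{t,A,\delta}|\le CD^k$ for $k=1,2$. The Taylor remainder is thus at most $C\delta^2D^2e^{C|\delta|D}$. \hfill$\Box$

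\bigskip
\noindent{\bf Proof of Lemma~\ref{lem:swap}.}
Write $c=c_t$ and $Y_{ji}=F_{ji}^{-1}(U_{ji})$, where the pairs $U_i$ are independent with density $c$. By (C5),
\begin{equation}\label{eq:grad}
\int_0^1|\partial_uc(u,v)|\,dv\le\frac C{u(1-u)},
\end{equation}
and likewise in the other coordinate. For $i<k$, let $E_{jik}=\{|U_{ji}-U_{jk}|\le\epsilon\}$. Let $E'_{jik}$ be the event that $(Y_{ji},Y_{jk})$ and $(U_{ji},U_{jk})$ are oppositely ordered. If $U_{jk}>U_{ji}+\epsilon$, then $F_{ji}(Y_{jk})>F_{ji}(Y_{ji})$. Hence $E'_{jik}\subset E_{jik}$.

Let $E$ be the event that at least two of the $E_{jik}$ occur. Two of these events with different index pairs have joint probability at most $4\epsilon^2$, as is seen by integrating first over a point that belongs to only one pair. For $E_{1ik}\cap E_{2ik}$, the part on which $U_i$ or $U_k$ lies outside the square $S=[\epsilon,1-\epsilon]^2$ has probability $O(\epsilon^2)$. Since $2c(u)c(u')\le c^2(u)+c^2(u')$, the rest has probability at most $4\epsilon^2\int_Sc^2$. The planar Sobolev inequality $\|c\|_{L^2(S)}\le C\int_S(c+|\nabla c|)$ and \eqref{eq:grad} now give $\Pr(E)\le C\epsilon^2\log^2\epsilon$.

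Let $\phi$ be the indicator that a set of $m$ points has pattern $z$. Let $U^{ik}$ be the set obtained when points $i$ and $k$ exchange their first coordinates. Exchanging their second coordinates gives the same set. Off $E$, at most one comparison is reversed, and it involves adjacent ranks. Therefore, off $E$,
\[
\phi(Y)-\phi(U)=\sum_{j=1}^2\sum_{i<k}1_{E'_{jik}}\{\phi(U^{ik})-\phi(U)\}.
\]
Both sides are bounded, so it remains to bound the mean of one term, say with $j=1$. Condition on $U_{1i}=u$, $U_{1k}=u'$ and the other points; this determines $E'_{1ik}$. The pair $(U_{2i},U_{2k})$ has density $c(u,v)c(u',v')$, and exchanging its components changes this density by at most $2\int|c(u,v)-c(u',v)|\,dv$ in $L^1$. By \eqref{eq:grad}, the mean is at most
\[
C\iint_{|u-u'|\le\epsilon}\min\Big\{1,\Big|\int_u^{u'}\frac{dw}{w(1-w)}\Big|\Big\}\,du\,du'\le C\epsilon^2|\log\epsilon|
\]
in absolute value. \hfill$\Box$

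\bigskip
\noindent{\bf Proof of Lemma~\ref{lem:exp}.}
Fix $k$. We have $\hat\eta^0(x_k)-\eta_0(x_k)=\be^T\hat\theta$, where $\hat\theta$ maximizes
\[
\mathcal L(\theta)=\frac1M\sum_bK_{kb}\big[\ell\{\eta_0(x_b)+\theta^T\br_{kb},Z_b\}-\ell\{\eta_0(x_b),Z_b\}\big]
\]
over $|\theta|\le r_0$. By Lemma~\ref{lem:model}(ii), $\E_P\mathcal L(\theta)\le-|\theta|^2/C$ for $|\theta|\le2r_0$. Let $W_k$ be the supremum of $|\nabla(\mathcal L-\E_P\mathcal L)|$ on this larger ball.

On a fixed convex body, Morrey's inequality states that $\sup|\phi|^q\le C\int(|\phi|^q+|\nabla\phi|^q)$ when $q$ exceeds the dimension. Together with \eqref{eq:count} for $d=1$, it gives $W_k=O_*(M^{-1/2})$. Since
\begin{equation}\label{eq:basic}
0\le\mathcal L(\hat\theta)\le-|\hat\theta|^2/C+W_k|\hat\theta|,
\end{equation}
we obtain $\hat\theta=O_*(M^{-1/2})$. In particular, $\hat\theta$ is interior outside an event of probability $O(M^{-q})$ for every $q$, so $\nabla\mathcal L(\hat\theta)=O_*(M^{-2})$.

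By an \emph{average} we mean $M^{-1}$ times a form of degree one in the centered variables $\ell_j\{\eta_0(x_b),Z_b\}-\E_P\ell_j\{\eta_0(x_b),Z_b\}$ with $|x_b-x_k|\le h$. Averages are $O_*(M^{-1/2})$. Each entry of $\nabla^j\mathcal L(0)$ is a bounded constant plus an average. The constant part is $0$ for $j=1$ and $-S_k$ for $j=2$. Taylor's formula and Lemma~\ref{lem:model}(i) give
\[
S_k\hat\theta=\nabla\mathcal L(0)+\{\nabla^2\mathcal L(0)+S_k\}\hat\theta+\tfrac12\nabla^3\mathcal L(0)[\hat\theta,\hat\theta]+\tfrac16\nabla^4\mathcal L(0)[\hat\theta,\hat\theta,\hat\theta]+O_*(M^{-2}).
\]
Substitute this identity into its own right side repeatedly, and move products of four or more $O_*(M^{-1/2})$ factors into the remainder. Up to $O_*(M^{-2})$, $\be^T\hat\theta$ is then $\alpha_k$ plus a fixed number of products of two or three averages, with bounded nonrandom coefficients.

The $k$th term of $\Lambda$ equals $\sum_{j=1}^3\ell_j\{\eta_0(x_k),Z_k\}(\be^T\hat\theta)^j/j!+O_*(M^{-2})$. Split each $\ell_j$ into its mean and a centered part, and subtract $\xi_k\alpha_k-I_k\alpha_k^2/2$. Up to $O_*(M^{-2})$, three kinds of terms remain: a centered function of $Z_k$ times two averages, a constant times three averages, and a centered function of $Z_k$ times three averages.

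Sum over the $O(M)$ indices $k$ in a cell. The first two kinds give $M^{-2}$ times forms of degree three. The last kind gives $M^{-3}$ times forms of degree four, which are $O_*(M^{-1})$, as is the summed remainder. Both claims follow from \eqref{eq:count}. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Lemma~\ref{lem:clt}.}
\emph{Step 1: change of measure.} On three consecutive cells, the chi-square divergence of $Q$ from $P$ is at most $(1+C\gamma^2)^{CM}-1=O(M\gamma^2)$, since $M\gamma^2=O(h^{1/2})$. By the Cauchy--Schwarz inequality, $O_*$ bounds for local variables remain valid under $Q$. For the same reason,
\[
|\E_QR_j-\E_PR_j|\le CM^{-1/2}(M\gamma^2)^{1/2}=C\gamma .
\]
Now $\gamma/h=o(h^{-1/2})$, and 2-dependence gives $\Var_Q\sum_jR_j=O\{1/(hM)\}$. Hence
\begin{equation}\label{eq:LQ}
\Lambda-\mu_n^\dagger=\mathcal Q-\mu_n^\circ+o_p(h^{-1/2}).
\end{equation}

\emph{Step 2: the quadratic form.} We have $\mathcal Q=\sum_{b,l}q_{bl}\xi_b\xi_l$, where $2q_{bl}=w_{bl}+w_{lb}-\sum_kI_kw_{kb}w_{kl}$. These entries are $O(1/M)$ and vanish for $|x_b-x_l|>2h$, so the matrix $q$ has bounded operator norm. By \eqref{eq:w}, uniformly for $x_b\in[3h,1-3h]$,
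\[
2Mq_{bl}=\frac{\bar K\{(x_b-x_l)/h\}}{f(x_b)I_b}+o(1).
\]
Put $\delta_b=\E_Q\xi_b=O(\gamma)$, and note that $\Var_Q\xi_b=I_b+O(\gamma)$. Expand $\mathcal Q$ in the centered variables $\xi_b-\delta_b$. The linear part has variance $O(N\gamma^2)$ and the diagonal part has variance $O(N/M^2)$. Both are $o(1/h)$. Therefore
\[
\Var_Q\mathcal Q=2\sum_{b\ne l}q_{bl}^2I_bI_l+o(1/h)=\nu_n+o(1/h),\qquad
\E_Q\mathcal Q=\mu_n^\circ+\delta^Tq\delta+O(\gamma/h).
\]
By \eqref{eq:w}, $\sum_bw_{kb}\delta_b=(K_h^**\Delta)(x_k)+o(\gamma_n)$ for $x_k\in[h,1-h]$, and this sum is $O(\gamma_n)$ elsewhere. Since $n\gamma_n^2=h^{-1/2}$,
\begin{equation}\label{eq:shift}
\delta^Tq\delta=\frac n2\big\{\|\Delta\|_{(m)}^2-\|\Delta-K_h^**\Delta\|_{(m)}^2\big\}+o(h^{-1/2}).
\end{equation}

We use the following case of the theorem of \cite{Berk}. Suppose that each row of a triangular array is 2-dependent, that the fourth moments are uniformly bounded, and that the variance of the row sum divided by the row length has a positive limit as the row length grows. Then the standardized row sums converge to $N(0,1)$. By \eqref{eq:count} and Step 1 this applies to the $\mathcal Q_j$, so
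\begin{equation}\label{eq:Qclt}
\nu_n^{-1/2}(\mathcal Q-\mu_n^\circ-\delta^Tq\delta)\dlaw N(0,1).
\end{equation}

\emph{Step 3: the null fit.} Put $u=a-a_0$ and
\[
\tilde{\mathcal L}(u)=\frac1N\sum_b\big[\ell\{\eta_a(x_b),Z_b\}-\ell\{\eta_0(x_b),Z_b\}\big].
\]
By (C3) and Lemma~\ref{lem:model}, $\E_Q\tilde{\mathcal L}(u)\le-|u|^2/C+C\gamma|u|$. Morrey's inequality on $\Xi$ and the argument of \eqref{eq:basic} give $\tilde a-a_0=O_p(\gamma+n^{-1/2})$, which is $O_p(\gamma_n)$. Moreover, uniformly for $u=O(\gamma_n)$,
\[
\nabla\tilde{\mathcal L}(0)=\int\Delta\dot\eta_0I(\eta_0)f+o_p(\gamma_n),\qquad
\nabla^2\tilde{\mathcal L}(u)=-\int\dot\eta_0\dot\eta_0^TI(\eta_0)f+o_p(1).
\]
Maximizing the resulting quadratic expansion gives
\begin{equation}\label{eq:null}
N\tilde{\mathcal L}(\tilde a-a_0)=\frac n2\big\{\|\Delta\|_{(m)}^2-\min_u\|\Delta-u^T\dot\eta_0\|_{(m)}^2\big\}+o_p(h^{-1/2}).
\end{equation}

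\emph{Step 4: replacing $\eta_0$ by $\tilde\eta$.} By Step 3 we may assume that $u=\tilde a-a_0$ satisfies $|u|\le C_1\gamma_n$ for a fixed $C_1$. In this step each $O_*$ term is bounded by a local variable that does not depend on $u$. Since $M\ge n^\epsilon/C$, the maximum over $k$ of $O_*(M^{-1/2})$ terms is $o_p(1)$.

Fix $k$. By (C3), for $|x_b-x_k|\le h$,
\[
\omega_b:=(\tilde\eta-\eta_0)(x_b)-(\tilde\eta-\eta_0)(x_k)=u^T\{\dot\eta_0(x_b)-\dot\eta_0(x_k)\}+O(h\gamma_n^2).
\]
With $\theta=\beta+(\tilde\eta-\eta_0)(x_k)\be$, the argument of $\ell$ in \eqref{eq:local} is $\eta_0(x_b)+\omega_b+\theta^T\br_{kb}$. Call the maximizer $\hat\theta_u$, so that $\hat\eta_h(x_k)=\eta_0(x_k)+\be^T\hat\theta_u$. For large $n$ the feasible set contains $0$ and lies in $|\theta|\le2r_0$. After subtracting its value at $\theta=0$ and dividing by $M$, the criterion differs from $\mathcal L(\theta)$ by at most $|\theta|\,O_*(h\gamma_n)$. As in \eqref{eq:basic}, $\hat\theta_u=O_*(M^{-1/2})$.

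With probability tending to one, $\hat\theta_u$ and $\hat\theta$ are interior for every $k$. Subtract their score equations, apply the mean value theorem, and use $\gamma_n=O(M^{-1/2})$. This gives
\[
\{S_k+O_*(M^{-1/2})\}(\hat\theta_u-\hat\theta)=-\frac1M\sum_bK_{kb}I_b\br_{kb}\{\dot\eta_0(x_b)-\dot\eta_0(x_k)\}^Tu+O_*(h\gamma_nM^{-1/2}).
\]
Hence, with probability tending to one, $\hat\eta_h(x_k)-\hat\eta^0(x_k)=h\,u^T\mathbf v_k+O_*(h\gamma_nM^{-1/2})$ for all $k$, with bounded nonrandom vectors $\mathbf v_k$. Between the two estimates, $\ell_1(\cdot,Z_k)=\xi_k+O_*(M^{-1/2})$. Since $\sum_k\mathbf v_k\xi_k=O_p(N\gamma_n)$,
\[
\sum_k\big[\ell\{\hat\eta_h(x_k),Z_k\}-\ell\{\hat\eta^0(x_k),Z_k\}\big]
=h\,u^T\sum_k\mathbf v_k\xi_k+O_p(M^{1/2}\gamma_n)=O_p(h^{1/4}).
\]
Thus $\lambda_n(h)=\Lambda-N\tilde{\mathcal L}(\tilde a-a_0)+o_p(1)$, and \eqref{eq:LQ}--\eqref{eq:null} complete the proof. \hfill$\Box$

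\bigskip
\noindent{\bf Proof of Lemma~\ref{lem:design}.}
Let $\mathbf k(x,y)$ be the pair of matrices $h^{-1}K^j(v)\br(v)\br(v)^T$, $j=1,2$, where $v=(y-x)/h$. Let $\mathbf s(x)$, $\mathbf s_n(x)$ and $\tilde{\mathbf s}_n(x)$ be its integrals in $y$ against $F$, $F_n$ and $\tilde F_n$. Put
\[
\Psi(V_1,V_2)=K(0)\,\be^TV_1^{-1}\be-\tfrac12\be^TV_1^{-1}V_2V_1^{-1}\be .
\]
On the event \eqref{eq:design}, the three functions take values in a fixed compact convex set on which $\Psi$ is smooth. Since $I_b=I_k+O(h)$ within a window, $h\mu_n^\circ=\int\Psi(\tilde{\mathbf s}_n)\,d\tilde F_n+O(h)$.

The function $\mathbf k$ has total variation $O(1/h)$ in each argument. Hence $\tilde{\mathbf s}_n-\mathbf s_n=O\{1/(nh)\}$ uniformly, and $\Psi(\mathbf s_n)$ has total variation $O(1/h)$. It follows that
\[
h\mu_n^\circ=\int\Psi(\mathbf s_n)\,dF_n+O\{h+1/(nh)\}.
\]

Expand $\Psi(\mathbf s_n)$ about $\mathbf s$. The function $\Psi\{\mathbf s(x)\}$ is bounded and equals $h\mu_n/f(x)+O(h)$ on $[h,1-h]$. Its $F_n$-integral is therefore $h\mu_n+O_p(h+n^{-1/2})$. The quadratic remainder is at most $C\int|\mathbf s_n-\mathbf s|^2dF_n$, which has mean $O\{1/(nh)\}$. The linear term is
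\[
\frac1{n^2}\sum_{i,k}\nabla\Psi\{\mathbf s(X_k)\}\cdot\{\mathbf k(X_k,X_i)-\mathbf s(X_k)\}.
\]
Its diagonal is $O\{1/(nh)\}$. The rest is a centered U-statistic whose kernel has bounded projections and second moment $O(1/h)$, so its variance is $O(n^{-1}+n^{-2}h^{-1})=O(n^{-1})$. The lemma follows because $n^{-1/2}\le h+1/(nh)$. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Lemma~\ref{lem:info}.}
Fix $t$, put $g=\partial_t\log c_t$, and work in $L^2(c_t)$. The pattern of $m$ draws from $c_{t,A,\delta}$ has law $\pi_{t+\delta}$. Differentiating at $\delta=0$ by Lemma~\ref{lem:model}(iv),
\begin{equation}\label{eq:score}
\ell_1(t,Z)=\E\Big\{\sum_{i=1}^mg_{t,A}(U_i)\,\Big|\,Z\Big\}\qquad\text{for every }A .
\end{equation}
Hence $\sigma_m^2(t)\le\sigma_*^2(t)$.

For $\psi\in C_c^\infty((0,1)^2)$, consider $V_m=m^{-1/2}\sum_i\{\psi(\hat U_i)-\int\psi c_t\}$, where $\hat U_i$ is the pair of ranks of $U_i$ divided by $m$. This is a function of the pattern. A first-order Taylor expansion of $\psi$, followed by Hoeffding's projection of a bounded kernel, gives the classical representation $V_m=m^{-1/2}\sum_i\tilde\psi(U_i)+O(m^{-1/2})$ in $L^2$, where
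\[
\tilde\psi(u)=\psi(u)-\int\psi c_t+\sum_{j=1}^2\int(1\{u_j\le v_j\}-v_j)\,\partial_j\psi(v)\,c_t(v)\,dv .
\]
By \eqref{eq:score} with $A=0$, the covariance of $V_m$ and $m^{-1/2}\sum_ig(U_i)$ is at most $\sigma_m(t)(\Var V_m)^{1/2}$ in absolute value. Thus $|\langle\tilde\psi,g\rangle|\le\|\tilde\psi\|\liminf_m\sigma_m(t)$. Let $g^\parallel$ be the projection of $g$ on the closure of the linear space $\{\tilde\psi\}$. Then $\|g^\parallel\|\le\liminf_m\sigma_m(t)$.

The residual $g^\perp=g-g^\parallel$ is centered. So $A_j(v)=-\E[g^\perp(U)1\{U_j\le v\}]$ belongs to the Sobolev space $H_0^1(0,1)$. Orthogonality of $g^\perp$ to every $\tilde\psi$ means that $\int\psi g^\perp c_t=\sum_j\int A_j(v_j)\,\partial_j\psi\,c_t$ for all $\psi$. Integrating by parts,
\[
-g^\perp=\sum_j(A_j'+A_j\partial_{u_j}\log c_t),\qquad\text{that is,}\qquad g^\parallel=g_{t,A}.
\]
By (C5) and Hardy's inequality $\int A_j^2/\{u(1-u)\}^2\le C\int(A_j')^2$, the map $A\mapsto g_{t,A}$ is continuous from $H_0^1\times H_0^1$ to $L^2(c_t)$. Since $C_c^\infty(0,1)$ is dense in $H_0^1(0,1)$, we obtain $\sigma_*(t)\le\|g^\parallel\|\le\liminf_m\sigma_m(t)$. This proves the convergence.

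Finally, $\int g_{t,A}^2c_t$ is continuous in $t$ for smooth compactly supported $A$, by dominated convergence. Thus $\sigma_*^2$ is an infimum of continuous functions. It is also the supremum of the positive continuous functions $\sigma_m^2$, $m\ge2$. It is therefore positive and continuous. \hfill$\Box$

\end{document}
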